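# Multi-fidelity Bayesian Optimization with Unknown Input-dependent Fidelity: The Minimax Number of Trusted Evaluations

Claude

*Autonomous unpublished manuscript*

## Abstract

Simulators and machine learning surrogates are accurate in some parts of the input space and systematically wrong in others, and Multi-Fidelity Bayesian Optimization (MFBO) rarely knows which parts. We determine the cost of not knowing. Suppose that at every input at least one of $J$ cheap sources is $\varepsilon$-accurate, while the others are arbitrary. For every stationary kernel with regular spectral decay, we prove that the minimax number of trusted evaluations needed to find an $\eta$-optimal input in dimension $d$ has order $1+w^{-d}$, up to a power of $\log J$. Here $w$ is an explicit integral of the kernel's spectrum between the scales $\eta$ and $\varepsilon$. For Matérn kernels, the sources save only a constant factor in the worst case, even if some source is exact at each input. For the RBF kernel, a single trusted evaluation determines the whole objective to accuracy $\varepsilon^{1-o(1)}$, on a convex domain of bounded diameter in any dimension. When $\varepsilon=0$, a bounded number of evaluations suffices exactly for quasi-analytic kernels.

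## 1 INTRODUCTION

Bayesian Optimization (BO) maximizes an expensive function by combining a kernel model with a rule for choosing evaluations. MFBO adds cheap information sources that approximate the objective. Its usual guarantees assign each source one level of accuracy over the entire domain.

Fan et al. [2024] observed that real sources do not behave this way. A learned surrogate is reliable near its training data, so the best source changes with the input. They proposed to learn this input-dependent fidelity from the sources themselves. Their analysis treats each error as fresh zero-mean noise, which repeated queries remove. Their motivating sources, density functional calculations and pre-trained predictors, return the same wrong value every time.

This leaves the central question of their setting open. *If some source is accurate at each input, but we do not know which, how much trusted data does optimization require?* We make three contributions:

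1. We answer the question with matching upper and lower bounds, for a class of kernels that includes the Matérn, rational quadratic and RBF families (Theorem 4.2). The accurate regions and the errors outside them are unrestricted.

2. We derive a sharp dichotomy. When some source is exact at each input, either one trusted evaluation suffices for every accuracy or no bounded number does. The Denjoy–Carleman integral decides which, and also decides whether $O(\sqrt T)$ cumulative regret is attainable (Corollary 4.3).

3. We show that the one-evaluation guarantee is dimension-free, and extend it to sources that are accurate on only an unknown fraction of the domain (Theorem 4.4).

## 2 BACKGROUND

### 2.1 SINGLE FIDELITY BAYESIAN OPTIMIZATION

Let $\mathcal X=[-1,1]^d$ and $k(x,x')=\int e^{i\langle \xi,x-x'\rangle}\kappa(\xi)\,d\xi$, where $\kappa$ is an even probability density. The objective $f$ lies in the unit ball $\mathcal F$ of the reproducing kernel Hilbert space (RKHS). That is, $f$ is real and

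$$f(x)=\int e^{i\langle\xi,x\rangle}\hat f(\xi)\,d\xi,\qquad \|f\|_k^2=\int|\hat f|^2/\kappa\le1 .$$

Gaussian Process (GP) sample paths are treated in Proposition 4.6. An input $x$ is *$\eta$-optimal* if $f(x)\ge\max_{\mathcal X}f-\eta$. We write $\|g\|_Q=\sup_Q|g|$. Unless stated otherwise, $c$, $C$ and the constants in $\asymp$ depend only on $k$ and $d$.

**Assumption 2.1.** *The density $\kappa$ is bounded away from zero on $|\xi|\le1$, and $\kappa(\xi)\asymp|\xi|^{-d}e^{-2\varphi(|\xi|)}$ on $|\xi|\ge1$. Here $\varphi$ is continuous, $\varphi(1)=0$, and $\varphi(t)-\tau\log t$ is nondecreasing for some $\tau>0$. The inverse $\Omega=\varphi^{-1}$ satisfies either $\Omega(s)\ge cs$ for all $s\ge0$, or $\Omega(2s)\le C\Omega(s)$ for all $s\ge0$.*

Thus $\Omega(s)$ is the bandwidth needed to represent $f$ to accuracy about $e^{-s}$. The corresponding polynomial degree on $\mathcal X$ is

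$$N(s)=\frac{s}{\log(1+s/\Omega(s))}\quad(s>0),\qquad N(s)=1\quad(s\le0).\tag{1}$$

Put $L_\eta=\log(1/\eta)$. Without cheap sources, finding an $\eta$-optimal input takes order $N(L_\eta)^d$ evaluations of accuracy $\eta/100$ (Proposition 4.5).

### 2.2 MULTI-FIDELITY BAYESIAN OPTIMIZATION

There are $J\ge2$ cheap sources $f^1,\dots,f^J:\mathcal X\to\mathbb R$, which the algorithm may read without charge. They are arbitrary measurable functions subject to one condition.

**Assumption 2.2.** *For every $x\in\mathcal X$, $\min_j|f^j(x)-f(x)|\le\varepsilon$.*

A *trusted evaluation* at $x$, such as a laboratory measurement, returns a value within $\varepsilon$ of $f(x)$. Let $m^*(\eta,\varepsilon)$ be the least number of trusted evaluations with which some randomized adaptive algorithm returns an $\eta$-optimal input with probability at least $2/3$, on every instance. The algorithm knows $k$ and $\varepsilon$. Throughout, $0\le\varepsilon\le\eta/100$ and $0<\eta\le c$.

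If an accurate source were identified at each input, no trusted evaluation would be needed. If one unknown source were accurate everywhere, $J$ evaluations would suffice, one at a near-maximizer of each source. Any further growth of $m^*$ is therefore caused by fidelity that is both unknown and input-dependent.

### 2.3 RELATED WORK

Kandasamy et al. [2016] assume a known uniform bound on each source's bias, and Fiegel et al. [2020] adapt to unknown bounds of this kind. Poloczek et al. [2017] place GP priors on the discrepancies. Kirschner and Krause [2018], Fan et al. [2024] and Bhat et al. [2026] prove guarantees for unbiased observations with unequal variances. Mikkola et al. [2023] limit the harm that unreliable sources can cause. Sutter et al. [2026] exhibit irreducible regret when only lower fidelities are queried. To our knowledge, no earlier result determines the benefit of deterministic sources that are accurate in unknown regions.

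Assumption 2.2 is a real-valued form of list recovery. Ar et al. [1998] reconstruct polynomials from mixed data, and Arora and Khot [2003] fit curves to noisy mixed data over the reals. Selecting a polynomial from a short list by its value at one point is an idea of Sudan et al. [2001], which we apply locally and across scales.

Our main analytic tool is propagation of smallness. The closest results are those of Bang [1953] and Nazarov et al. [2004], where truncated Denjoy–Carleman integrals already appear. The Remez inequality of Nazarov et al. has an exponent at least $\log(1/\|g\|)$, which is too large when $\varepsilon=\eta^{1+o(1)}$. We derive a version relative to the current size of $g$ from a lemma of Kovrijkine [2001].

Our lower bound hides a bump, as do Bull [2011] and Scarlett et al. [2017]. We build the bumps by repeated convolution [Ingham, 1934] and by superoscillation [Berry, 1994].

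## 3 METHOD

### 3.1 SURROGATE MODELING

Our surrogate is the set $V$ of all $h\in\mathcal F$ consistent with the data:

- $\min_j|h(x)-f^j(x)|\le\varepsilon$ wherever the sources have been read;
- $|h(x)-y|\le\varepsilon$ for every trusted evaluation $(x,y)$.

Always $f\in V$. We say that $V$ has *level* $a$ if $\|h-h'\|_{\mathcal X}\le e^{-a}$ for all $h,h'\in V$. At level $\log(2/\eta)$, a maximizer of any member of $V$ is $\eta$-optimal.

Lemma B.1 gives a constant $A\ge1$ such that every $g\in\mathcal F-\mathcal F$ is within $e^{-s}$ of a polynomial of degree at most $\Lambda(s)=AN(s)$. Define

$$W(a,b)=\int_a^b\frac{ds}{\Lambda(s)} .$$

We take $\varepsilon>0$; when $\varepsilon=0$, the method runs with a sufficiently small positive value. Its parameters are

$$b=\log\frac1{6\varepsilon},\qquad \gamma=\frac1{4dJ^2},\qquad B=C_B\log^2\frac1\gamma,\qquad \Gamma=320\,C_\Lambda B^2.\tag{2}$$

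Here $C_B$ is the absolute constant of Lemma B.3, and $C_\Lambda=\sup_s\Lambda(s+3)/\Lambda(s)<\infty$.

A *cell* of side $\ell$ is the image of a cube of side $\ell$ in $[0,\pi]^d$ under $\theta\mapsto(\cos\theta_1,\dots,\cos\theta_d)$. The *grid* $Z_Q$ of a cell $Q$ is the image of that cube's midpoint grid with $\lceil2\Lambda(b+2)/\gamma\rceil$ points per side.

### 3.2 WORST-CASE RESIDUAL WIDTH (WRW)

After reading the sources on $Z_Q$, we make one trusted evaluation in $Q$. We choose the point $x\in Z_Q$ that minimizes

$$\alpha_Q(x)=\sup\{\|h-h'\|_Q:\ h,h'\in V,\ |h(x)-h'(x)|\le2\varepsilon\}.\tag{3}$$

This acquisition function bounds the uncertainty left on $Q$, whatever value is observed.

One evaluation can suffice for the following reason. On a small enough cell, two candidates that differ appreciably somewhere differ by more than $2\varepsilon$ at most grid points. If $J+1$ candidates were pairwise far apart, they would all be separated at some input, and $J$ sources could not explain them. So $V$ forms at most $J$ clusters on the cell. The same argument then finds one input that separates all well-spaced clusters.

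Algorithm 1 in Appendix A repeats this step on successively smaller cells.

## 4 THEORETICAL RESULTS

We begin with the progress made by one evaluation.

**Proposition 4.1.** *Suppose the sources have been read on $Z_Q$. Then $\min_{x\in Z_Q}\alpha_Q(x)\le e^{-a^+}$ in each of the following cases.*

1. *$Q=\mathcal X$ and $W(a^+,b)=12B$. In this case $V$ also has an $e^{-a^+}$-net with at most $J$ members.*
2. *$V$ has level $a<b$, the side of $Q$ is at most $W(a,b)/\Gamma$, and $W(a^+,b)=(1-1/\Gamma)W(a,b)$.*

The relevant cell size is therefore

$$w(\eta,\varepsilon)=\int_{\log(1/\eta)}^{\log(1/\varepsilon)}\frac{ds}{N(s)}=\int_{\log(1/\eta)}^{\log(1/\varepsilon)}\log\Big(1+\frac{s}{\Omega(s)}\Big)\frac{ds}{s}.\tag{4}$$

Our main theorem shows that no method can do essentially better.

**Theorem 4.2.** *Under Assumptions 2.1 and 2.2, with $w=w(\eta,\varepsilon)\in(0,\infty]$,*

$$c\,(1+w^{-d})\ \le\ m^*(\eta,\varepsilon)\ \le\ 1+C(\log J)^{4d+4}\,w^{-d}.\tag{5}$$

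*If $w\ge C\log^2J$, then $m^*(\eta,\varepsilon)=1$, and the sources alone determine $J$ inputs of which one is $\eta$-optimal.*

The upper bound is deterministic and recovers $f$ uniformly to within $\eta/2$. For $\varepsilon>0$, it reads each source at $O((J^2N(L_\varepsilon))^d)$ points per trusted evaluation. The lower bound needs only two sources, one accurate on a ball and the other accurate outside it.

**Corollary 4.3.** *Let $\varepsilon=0$ and fix $J$. The following are equivalent.*

- **S1:** *The kernel is quasi-analytic, meaning $\int_1^\infty\varphi(t)\,t^{-2}dt=\infty$.*
- **S2:** *$m^*(\eta,0)=1$ for all small $\eta$.*
- **S3:** *$m^*(\eta,0)$ stays bounded as $\eta\to0$.*
- **S4:** *For $T$ trusted evaluations with independent $\mathcal N(0,1)$ noise, the minimax expected value of $R_T=\sum_{t\le T}[\max_{\mathcal X} f-f(x_t)]$ is $O(\sqrt T)$.*

For isotropic kernels, the one-evaluation guarantee does not depend on the dimension.

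**Theorem 4.4.** *Let $k(x,x')=k_0(|x-x'|)$, and let $\mathcal X\subset\mathbb R^d$ be any convex body of diameter at most $2$. Suppose that $k_0$, as a kernel on the line, satisfies Assumption 2.1, and compute $w$ from that kernel. There is a constant $C$, depending only on $k_0$, with the following properties.*

1. *Suppose Assumption 2.2 holds and $w\ge C\log^2J$. Then the sources determine at most $J$ functions, one of which is uniformly within $\eta/2$ of $f$. One trusted evaluation determines $f$ uniformly to within $\eta/2$.*
2. *Suppose Assumption 2.2 holds only on an unknown set occupying at least a fraction $v>0$ of the volume. If $w\ge C\log^2(dJ/v)$, the same conclusions hold with at most $2J/v$ functions.*

In the second part, every source may be wrong near the optimum.

The rate also persists when the trusted source is coarse or noisy.

**Proposition 4.5.** *In the setting of Theorem 4.2, fix $J$ and put $M=2+w^{-d}$.*

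1. *If trusted evaluations have error up to $\eta/100$, the minimax number needed has order $M$. Without the cheap sources it has order $N(L_\eta)^d$.*
2. *If they have independent $\mathcal N(0,\sigma^2)$ noise with $\sigma\ge\eta$, the minimax number has order $\sigma^2\eta^{-2}M$, up to powers of $\log M$.*

Finally, the upper bounds extend to the Bayesian assumption used by Fan et al. [2024].

**Proposition 4.6.** *Let $f\sim\mathcal{GP}(0,k)$ and $p\in(0,1)$. There is a class, containing $f$ with probability at least $1-p$, on which the upper bounds of Theorem 4.2 hold with $w((cp\eta)^2,(cp\varepsilon)^2)$ in place of $w$.*

Zero-mean Gaussian noise in the cheap sources can be averaged out on the finite grids, given a bound on its variance. This replaces $\varepsilon$ by $2\varepsilon$. All proofs are in Appendix B.

## 5 RESULTS FOR COMMON KERNELS

Table 1 evaluates (5) for fixed $J$, with $L=\log(1/\eta)$ and $\rho=\log(\eta/\varepsilon)$. Each kernel satisfies Assumption 2.1, since $\varphi$ may be changed by a bounded amount.

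**Table 1:** Orders of the number of trusted evaluations.

| Kernel | $\Omega(s)$ | Without sources (Proposition 4.5) | With sources |
|---|---|---|---|
| Matérn-$\nu$ | $e^{s/\nu}$ | $\eta^{-d/\nu}$ | $\eta^{-d/\nu}$ |
| Spectrum $e^{-\lvert\xi\rvert^\beta}$, $0<\beta<1$ | $s^{1/\beta}$ | $L^{d/\beta}$ | $(L^{1/\beta}/\min(L,\rho))^d$ |
| Rational quadratic | $s$ | $L^d$ | $1+(L/\rho)^d$ |
| RBF | $\sqrt s$ | $(L/\log L)^d$ | $1+(L/(\rho\log L))^d$ |

For Matérn kernels, even $\varepsilon=0$ leaves the single fidelity rate of Bull [2011] unchanged. A worst-case improvement in this rate therefore needs further assumptions on the sources or on their accurate regions.

For the two analytic kernels, the sources divide the cost by $\log^d(\eta/\varepsilon)$ until it becomes constant. For the RBF kernel, $w\ge\rho/N(L_\varepsilon)$ shows that one evaluation achieves

$$\eta=\varepsilon^{\,1-O(\log^2J/\log\log(1/\varepsilon))}.$$

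By Theorem 4.4, the implied constant depends only on the ratio of the domain's diameter to the lengthscale. For both analytic kernels, Proposition 4.6 gives the orders in Table 1 as upper bounds for GP sample paths at fixed confidence.

## 6 CONCLUSION

We have determined how many trusted evaluations are needed when deterministic sources are accurate in unknown regions. The integral (4) gives the answer across the kernel class, ranging from no saving for Matérn kernels to a single evaluation for quasi-analytic ones.

The results concern information rather than running time. The set $V$ is nonconvex, and we give no efficient implementation of (3). The lower bounds are worst-case rather than Bayesian, and the exact dependence on $J$ remains open.

# Appendix

## A WRW ALGORITHM

**Algorithm 1** MFBO with WRW

1. Initialize $V=\mathcal F$, $\omega=12B$, and the partition with the single cell $\mathcal X$.
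2. For each cell $Q$, read the sources on $Z_Q$ and update $V$. Then make a trusted evaluation at a minimizer of (3) and update $V$ again.
3. Define $a$ by $W(a,b)=\omega$. If $a\ge\log(2/\eta)$, return a maximizer of any $h\in V$.
4. Otherwise, partition $\mathcal X$ into $\lceil\pi\Gamma/\omega\rceil^d$ cells of equal side. Replace $\omega$ by $(1-1/\Gamma)\omega$ and go to step 2.

## B PROOFS

### B.1 POLYNOMIAL APPROXIMATION

Assumption 2.1 gives $\Omega(s+1)\le e^{1/\tau}\Omega(s)$. For $s\ge0$, $N(s)$ is the logarithmic mean of $\Omega(s)$ and $\Omega(s)+s$. This mean is monotone, homogeneous, and at least the geometric mean. Hence $N$ is nondecreasing and

$$\sqrt{\Omega(s)(\Omega(s)+s)}\le N(s)\le\Omega(s)+s,\qquad N(s+1)\le CN(s).\tag{6}$$

In particular, $W(a,\cdot)$ is concave.

**Lemma B.1.** *There is $A\ge1$ such that, for every $g\in\mathcal F-\mathcal F$ and $s\in\mathbb R$, some real polynomial $P$ of total degree at most $AN(s)$ satisfies $\|g-P\|_{\mathcal X}\le e^{-s}$.*

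*Proof.* Let $f\in\mathcal F$, $s>0$ and $\Omega=\Omega(s)$. By Assumption 2.1,

$$\int_{|\xi|>\Omega}\kappa\le Ce^{-2s}\int_\Omega^\infty(\Omega/t)^{2\tau}\frac{dt}t\le Ce^{-2s}.\tag{7}$$

By Cauchy–Schwarz, deleting these frequencies changes $f$ by at most $Ce^{-s}$. Also $\int|\hat f|\le1$.

Let $n=\lceil e\sqrt d\,N(s)\rceil$. The Taylor polynomial of degree $n-1$ of the remaining function has error on $\mathcal X$ at most

$$\frac{(\sqrt d\,\Omega)^n}{n!}\le\Big(\frac{\Omega}{N(s)}\Big)^n\le(1+s/\Omega)^{-n/2}\le e^{-s}.$$

Apply this to both terms of $g$, with $\max(s,0)+C$ in place of $s$, and use (6). ∎

### B.2 PROPAGATION OF SMALLNESS

An *exponential sum of type $\lambda$* is a finite sum $U(t)=\sum c_ne^{i\lambda_nt}$ with $\lambda_n\in[-\lambda,\lambda]$. We use two published results.

- **[Boas, 1954, Theorems 6.2.4 and 11.1.2].** Such a sum satisfies $|U(z)|\le e^{\lambda|\operatorname{Im}z|}\|U\|_{\mathbb R}$ and Bernstein's inequality $\|U'\|_{\mathbb R}\le\lambda\|U\|_{\mathbb R}$.
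- **[Kovrijkine, 2001, Lemma 1].** Let $\Phi$ be analytic on $|z|<5$, with $|\Phi(0)|\ge1$ and $M_\Phi=\max_{|z|\le4}|\Phi|$. Let $I\ni0$ be an interval of length $1$, and let $E\subset I$ have positive measure. Then $\|\Phi\|_I\le(C/|E|)^{\log_2M_\Phi}\|\Phi\|_E$, where $C\ge1$ is absolute.

**Lemma B.2.** *There is an absolute constant $C_0\ge3$ with the following property. Let $0<\gamma\le1/2$ and $r\ge K\ge C_0\log(1/\gamma)$. Let $u:\mathbb R\to[-1,1]$ be uniformly within $e^{-r}$ of an exponential sum $U$ of type $\lambda$. Let $I$ be an interval with $0<|I|\le r/(K\lambda)$. If $|u|\le e^{-r}$ on a subset of $I$ of measure at least $\gamma|I|$, then $\|u\|_I\le e^{-r/K}$.*

*Proof.* Put $y=r/K\ge1$, and suppose $|u(t_0)|>e^{-y}$ for some $t_0\in I$. Then $|U(t_0)|\ge e^{-y}/2$.

Let $\Phi(z)=U(t_0+|I|z)/U(t_0)$. Since $\|U\|_{\mathbb R}\le2$, we have $M_\Phi\le4e^{5y}\le e^{7y}$. On the rescaled subset, $|\Phi|\le4e^{y-r}$. Kovrijkine's lemma gives

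$$1\le(C/\gamma)^{11y}\,4e^{y-Ky}.$$

Thus $K\le11\log(C/\gamma)+3$, which is false when $C_0$ is large. ∎

**Lemma B.3.** *There is an absolute constant $C_B$ with the following property. Let $0<\gamma\le1/2$ and $B=C_B\log^2(1/\gamma)$. Let $\Lambda$ be positive and nondecreasing. Suppose $W(a,b)\ge B/\Lambda(a)$, and define $a'$ by $W(a,a')=W(a,b)/B$.*

*Let $u$ be continuous with $\|u\|_{\mathbb R}\le e^{-a}$. Suppose that, for every $s\in[a,b]$, $u$ is uniformly within $e^{-s}$ of an exponential sum of type $\Lambda(s)$. Let $I$ be a compact interval with $0<|I|\le W(a,b)/B$. If $|u|\le e^{-b}$ on a set $E\subset I$ with $|E|\ge\gamma|I|$, then $\|u\|_I\le e^{-a'}$.*

*Proof.* Multiplying $u$ by $e^a$ and shifting $\Lambda$, we may assume $a=0$. Write $W(s)=W(0,s)$.

Let $q=C_0$, and let $p\ge1$ be least with $K:=q^p\ge C_0\log(1/\gamma)$. Since $p\le K=O(\log(1/\gamma))$, we can choose $C_B$ so that

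$$B>2q\,[2q+4K(p+2)].\tag{8}$$

Put $r_i=bq^{-i}$ and $\ell_i=r_i/\Lambda(r_i)$. Let $n$ be the first index with $W(r_n)\le W(b)/2$. Concavity gives $W(r_n)\ge W(b)/(2q)$. Therefore

$$r_n\ge\Lambda(0)W(r_n)\ge K,\qquad W(r_{n+p})\ge\frac{W(b)}{2qK}\ge W(a').$$

It thus suffices to show $\|u\|_I\le e^{-r_{n+p}}$. Suppose this fails.

For $i\le n+p$, let $H_i$ be the largest half-length of an interval centered in $I$ on which $|u|\le e^{-r_i}$. Then $0\le H_0\le\dots\le H_{n+p}\le|I|$. We claim that, for $i\le n$,

$$H_{i+p}\ge\frac{\ell_i}{4K},\qquad H_{i+1}\ge H_i+\min\Big(H_i,\frac{\ell_i}{2q}\Big).\tag{9}$$

For the first inequality, note that $|I|>\ell_i/K$. Otherwise Lemma B.2 would give $\|u\|_I\le e^{-r_{i+p}}$. Cut $I$ into equal pieces of length between $\ell_i/(2K)$ and $\ell_i/K$. The set $E$ has density at least $\gamma$ in one piece, and Lemma B.2 gives $|u|\le e^{-r_{i+p}}$ there.

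For the second, take an interval attaining $H_i$ and put $t=\min(H_i,\ell_i/(2q))$. If $t>0$, apply Lemma B.2 to the intervals of half-length $t$ centered at its two endpoints, with $(1/2,q)$ in place of $(\gamma,K)$. This proves (9).

We now sum the $\ell_i$ over $1\le i\le n$. By telescoping, indices with $\ell_i\le2qH_i$ contribute at most $2q|I|$.

Let $i_1<\dots<i_m$ be the other indices. At each of them $H$ at least doubles, so $H_{i_l}\le2^{l-m}|I|$. For $l\le m-p$,

$$\ell_{i_l}\le4KH_{i_l+p}\le4KH_{i_{l+p}}\le4K\,2^{l+p-m}|I|.$$

Each of the at most $p$ remaining terms is at most $4K|I|$. Hence

$$\frac{W(b)}2\le\int_{r_n}^b\frac{ds}{\Lambda(s)}\le q\sum_{i=1}^n\ell_i\le q\,[2q+4K(p+2)]\,|I|.$$

This contradicts (8) and $|I|\le W(b)/B$. ∎

We return to $\Lambda=AN$ and the parameters (2).

**Lemma B.4.** *Let $a<b'\le b$ with $W(a,b')\ge B/\Lambda(a)$, and define $a'$ by $W(a,a')=W(a,b')/B$. Let $Q$ be a cell of side at most $W(a,b')/B$. Suppose $g\in\mathcal F-\mathcal F$ has $\|g\|_{\mathcal X}\le e^{-a}$ and $\|g\|_Q>e^{-a'}$. Then $|g|\le e^{-b'}/3$ on at most a fraction $1/(2J^2)$ of $Z_Q$.*

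*Proof.* Work in the coordinates $\theta$. Along any line $\theta_0+t\zeta$ with $\|\zeta\|_\infty=1$, a polynomial of degree $n$ in $x$ becomes an exponential sum of type $n$. The whole line maps into $\mathcal X$. So, by Lemma B.1, Lemma B.3 applies to $g$ along it.

Choose $\theta_0$ in the cube with $|g|>e^{-a'}$ there. On each segment from $\theta_0$ to the boundary of the cube, the set $\{|g|\le e^{-b'}\}$ has density below $\gamma$. By polar coordinates, its volume fraction is at most $d\gamma$.

Take $P$ of degree at most $\Lambda(b+2)$ within $e^{-b'}/3$ of $g$. The set $S=\{|P|\le2e^{-b'}/3\}$ satisfies

$$\{|g|\le e^{-b'}/3\}\subset S\subset\{|g|\le e^{-b'}\}.$$

It meets each axis-parallel line of the cube in at most $2\Lambda(b+2)$ intervals. Replacing uniform measure by grid measure in one coordinate therefore changes its measure by at most $\gamma$. After $d$ replacements, the grid fraction of $S$ is at most $2d\gamma=1/(2J^2)$. ∎

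### B.3 THE UPPER BOUND

We say that $Z\subset Q$ *resolves $\rho$ to $\rho'$* if the following holds. For every collection of at most $J^2$ functions $g\in V-V$ with $\|g\|_Q>\rho$, there is one $x\in Z$ at which all of them satisfy $|g(x)|>\rho'$.

**Lemma B.5.** *Suppose the sources have been read on $Z$, and $2\varepsilon\le\rho_1\le\rho_2$. Suppose $Z$ resolves $\rho_1$ to $2\varepsilon$ and $\rho_2$ to $3\rho_1$. Then $V$ has a $\rho_1$-net in $\|\cdot\|_Q$ with at most $J$ members, and $\alpha_Q(x)\le3\rho_2$ for some $x\in Z$.*

*Proof.* Suppose $J+1$ members of $V$ are pairwise more than $\rho_1$ apart on $Q$. At some $x\in Z$, their values are pairwise more than $2\varepsilon$ apart. But two of these values are within $\varepsilon$ of the same $f^j(x)$, a contradiction. A maximal separated set is therefore the required net.

Choose $x\in Z$ at which every pair of net members more than $\rho_2$ apart differs by more than $3\rho_1$. If $|h(x)-h'(x)|\le2\varepsilon$, the net representatives of $h$ and $h'$ differ at $x$ by at most $3\rho_1$. They are therefore within $\rho_2$ on $Q$, and $\|h-h'\|_Q\le\rho_2+2\rho_1\le3\rho_2$. ∎

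**Proof of Proposition 4.1.**

*Case 1.* Suppose $b'\le b$ and $W(s,b')\ge\pi B$. For any $g\in V-V$ with $\|g\|_{\mathcal X}>e^{-s}$, Lemma B.4 applies with $Q=\mathcal X$ and $a=-\log\|g\|_{\mathcal X}$. By a union bound, $Z_{\mathcal X}$ resolves $e^{-s}$ to $e^{-b'}/3$.

Define $a_1,a_2\in\mathbb R$ by $W(a_1,b)=W(a_2,a_1-3)=\pi B$. Since $e^{-b}/3=2\varepsilon$ and $e^3>9$, Lemma B.5 applies with $\rho_i=e^{-a_i}$. It gives $\min\alpha_{\mathcal X}\le e^{-(a_2-2)}$.

Since $\Lambda\ge1$, we have $W(a_2-2,b)\le2\pi B+5\le12B$. Thus $a^+\le a_2-2\le a_1-5$, which proves both claims.

*Case 2.* Write $W=W(a,b)$, so that $W(a,a^+)=W/\Gamma$.

*(a) Suppose $W\ge16B^2/\Lambda(a)$.* Define $a_1$ by $W(a,a_1)=W/B$. Then $a_1-a\ge16B$, and

$$W(a,a_1-3)\ge\frac WB-\frac3{\Lambda(a)}\ge\frac W{2B}\ge\frac B{\Lambda(a)}.$$

Define $a_2$ by $W(a,a_2)=W(a,a_1-3)/B\ge W/(2B^2)$, so that $a_2-a\ge8$.

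Apply Lemma B.4 with $b'=b$ and with $b'=a_1-3$. By union bounds, the hypotheses of Lemma B.5 hold with $\rho_i=e^{-a_i}$. Hence $\min\alpha_Q\le e^{-(a_2-2)}$. Moreover,

$$W(a,a_2-2)\ge\frac W{2B^2}-\frac2{\Lambda(a)}\ge\frac W{4B^2}\ge\frac W\Gamma .$$

So again $a^+\le a_2-2\le a_1-5$.

*(b) Suppose $W<16B^2/\Lambda(a)$.* Then $W/\Gamma\le1/(20\Lambda(a+3))$. Let $g\in V-V$ satisfy $|g(x)|\le e^{-a}/3$ at some $x\in Q$. Approximate $g$ to within $e^{-a-3}$ by Lemma B.1, and apply Bernstein's inequality along segments of the cube. This gives

$$\|g\|_Q\le e^{-a}\Big(\frac13+2e^{-3}+\frac2{20}\Big)\le e^{-a-1/2}.\tag{10}$$

Since $2\varepsilon\le e^{-a}/3$, every $x\in Z_Q$ has $\alpha_Q(x)\le e^{-a-1/2}$. Finally, $W(a,a+\frac12)\ge1/(2\Lambda(a+3))\ge W/\Gamma$, so $a^+\le a+\frac12$. ∎

**Proof of the upper bounds in Theorem 4.2.** By Proposition 4.1, $V$ has level $a$ whenever Algorithm 1 reaches step 3. The output is therefore $\eta$-optimal.

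Let $W_*=W(\log(2/\eta),b)$. Since $L_\varepsilon-L_\eta\ge4$, (6) and concavity give

$$W_*\ge W(L_\eta+1,L_\varepsilon-2)\ge c\,W(L_\eta,L_\varepsilon-3)\ge c\,w.\tag{11}$$

Step 4 is reached only when $W_*<\omega\le12B\le\Gamma$. It then creates at most $(5\Gamma/\omega)^d$ cells. Summing the geometric series backward from the last round bounds the number of trusted evaluations by

$$1+\Gamma\,(5\Gamma/W_*)^d .$$

As $\Gamma\le C\log^4J$, this is the upper bound in (5).

If $w\ge C\log^2J$, then $W_*\ge12B$, and the algorithm stops after one evaluation. Maximizers of the members of the net in Case 1 give the $J$ candidate inputs.

For $\varepsilon=0$, use a small $\varepsilon'>0$, noting that $w(\eta,\varepsilon')\uparrow w(\eta,0)$ as $\varepsilon'\downarrow0$. ∎

### B.4 THE LOWER BOUND

**Lemma B.6.** *If $w\le c$, there is $h\in\mathcal F$ with $h(0)\ge2\eta$ and $|h|\le4\eta$ on $[-2,2]^d$, such that $|h(x)|\le\varepsilon$ whenever $x\in[-2,2]^d$ and $|x|\ge Cw$. If $\varepsilon=0$, we can also ensure $0\le h\le h(0)$.*

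*Proof.* In this proof, $a=L_\eta$ and $b=L_\varepsilon\le\infty$. We first show that one of two cases holds:

- **(I)** $N\le C\Omega$ on $[a,b]$.
- **(II)** $\Omega(a)<a$ and $(b-a)/N(a/2)\le Cw$.

If $\Omega(s)\ge cs$ for all $s$, then (6) gives (I). Otherwise $\Omega(2s)\le C\Omega(s)$, and so $N(2s)\le CN(s)$. For $s\in[2a,b]$ we have $w\ge(s-a)/N(s)$, and hence $N(s)\ge s/(2w)$.

Suppose $\Omega(a)\ge a$. Then $\Omega(s)\ge s/2$ on $[a,2a]$, and $\Omega(s)\ge N(s)-s\ge s$ on $[2a,b]$. This gives (I).

Suppose $\Omega(a)<a$. Then $N(2a)\le Ca$, which forces $b<2a$ when $w$ is small. Thus $w\ge(b-a)/N(2a)$, which gives (II).

*Construction in case (I).* Let $a_0=a-D\ge0$ for a large constant $D$. For integers $1\le i\le b-a_0$, put $\ell_i=e\sqrt d/\Omega(a_0+i)$, and let $R=\sum_i\ell_i$. Since $\Omega(s+1)\le C\Omega(s)$ and $b\ge a+1$,

$$R\le e\sqrt d\int_{a_0}^b\frac{ds}{\Omega(s)}\le C_D\,w\le1 .$$

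The last inequality holds once $c$ is chosen small in terms of $D$.

Fix a smooth $\psi:\mathbb R^d\to[0,1]$ that equals $1$ on $[-1,1]^d$ and is supported in $[-2,2]^d$. Let $u$ be the convolution of $\psi_R=\psi(\cdot/R)$ with all the uniform distributions on $[-\ell_i,\ell_i]^d$. Then $0\le u\le u(0)=1$, and $u$ is supported in $[-3R,3R]^d$.

The $i$-th characteristic function has modulus at most $1/e$ when $|\xi|\ge\Omega(a_0+i)$. Setting $\varphi=0$ on $[0,1]$, we obtain

$$|\hat u(\xi)|\le|\hat\psi_R(\xi)|\exp\big(1+a_0-\min(\varphi(|\xi|),b)\big).$$

Let $\tilde u$ be the part of $u$ with frequencies $|\xi|\le\Omega(b)$, so that $\tilde u=u$ when $\varepsilon=0$. By scaling, $\int|\hat\psi_R|$ and $\int|\hat\psi_R|^2\max(1,|\xi|)^d$ are bounded uniformly in $R\le1$. Hence

$$\|\tilde u\|_k\le Ce^{a_0},\qquad \|u-\tilde u\|_{\mathbb R^d}\le Ce^{a_0-b},$$

with $C$ independent of $D$. For large $D$, the function $h=3\eta\tilde u$ has the required properties.

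*Construction in case (II).* Put $\Omega_0=\Omega(a/2)$ and $N_0=N(a/2)$, and define

$$n=\lfloor N_0/28\rfloor,\qquad \lambda=\frac{\Omega_0}{4N_0}\le\frac14,\qquad r=\frac{\sqrt{2d}\,(b-a+3)}{n}.$$

For small $\eta$ and $w$, we have $n\ge N_0/56$ and $r\le Cw\le1$. With $T_n$ the Chebyshev polynomial, let

$$S(x)=\sum_{i=1}^d\frac{\sin^2(\lambda x_i)}{\lambda^2},\qquad u(x)=\frac{T_n\big(1+(r^2-S(x))/(2d)\big)}{T_n\big(1+r^2/(2d)\big)}.$$

On $[-2,2]^d$ we have $|x|^2/2\le S(x)\le4d$. So $|u|\le u(0)=1$ there, and the numerator has modulus at most $1$ when $|x|\ge\sqrt2\,r$. Since $T_n(1+y)\ge\frac12e^{n\sqrt y}$ for $y\in[0,1]$, such points satisfy $|u(x)|\le2e^{-3}\varepsilon/\eta$.

On all of $\mathbb R^d$, we have $|u|\le(2/\lambda^2)^n$. By (1) and (6), $1/\lambda\le4e^{a/(2N_0)}$ and $N_0\le3a/2$. Therefore

$$\log\|u\|_{\mathbb R^d}\le n(\log32+a/N_0)\le a/4 .$$

The frequencies of $u$ have norm at most $2n\lambda\le\Omega_0/2$. Fix $\chi$ with $\chi(0)=1$ whose Fourier transform is smooth, even, nonnegative and supported in the unit ball. Then $|\chi|\le1$. For small $\eta$, the spectrum of $\chi u$ lies in $|\xi|\le\Omega_0$, so

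$$\|\chi u\|_k\le C\,\Omega_0^{d/2}e^{a/2}\|\chi u\|_{L^2}\le Ca^{d/2}e^{3a/4}\le e^a/3 .$$

Take $h=3\eta\chi u$. ∎

**Proof of the lower bound in Theorem 4.2.** Fix $f_0\in\mathcal F$ whose oscillation on $\mathcal X$ exceeds $2\eta$. The sources $f_0$ and $-f_0$ are consistent with both objectives $\pm f_0$. These objectives have no common $\eta$-optimal input, so $m^*\ge1$. This settles the case $w>c$.

For $w\le c$, take $M\ge cw^{-d}$ disjoint balls $U_z$ of radius $Cw$, with centers $z\in\mathcal X$. Put $h_z=h(\cdot-z)\in\mathcal F$. Let $f^2$ equal $h_z$ on each $U_z$ and vanish elsewhere, and let all other sources be zero. These same sources satisfy Assumption 2.2 for every objective $h_z$.

For the objective $h_z$, let the trusted source return $h_z$ on $U_z$ and $0$ elsewhere. Every $\eta$-optimal input lies in $U_z$.

Fix the random bits of an algorithm with $m$ trusted evaluations, and answer $0$ to all of them. Its queries and output meet at most $m+1$ balls. For every other $z$, it behaves identically on $h_z$ and fails. Averaging over $z$ and the random bits gives $m+1\ge2M/3$. Together with $m^*\ge1$, this proves (5). ∎

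### B.5 THE DICHOTOMY

**Proof of Corollary 4.3.** By Fubini's theorem, $\int_0^\infty ds/\Omega(s)=\int_1^\infty\varphi(t)t^{-2}dt$. If $\int^\infty ds/N$ converges, monotonicity gives $s/N(s)\to0$, and (6) gives $N\sim\Omega$. Since also $N\ge\Omega$, S1 is equivalent to $w(\eta,0)=\infty$. If S1 fails, then $w(\eta,0)\to0$ as $\eta\to0$. Theorem 4.2 now shows that S1, S2 and S3 are equivalent.

Under S1, take the $J$ candidates for $\eta=1/T$. On $J$ arms with unit Gaussian noise and means in $[-1,1]$, MOSS has expected regret $O(\sqrt{JT}+J)$ [Lattimore and Szepesvári, 2020, Theorem 9.1]. This proves S4.

Suppose S1 fails, and fix any $M\ge4$. Lemma B.6 provides $M$ disjointly supported nonnegative bumps. For large $T$, scale them and the sources of the preceding proof down to height $\Delta=\frac12\sqrt{M/T}$.

Under $f=0$, some ball receives at most $T/M$ queries in expectation. The relative entropy from this law of the observations to the law under that ball's bump is at most $\Delta^2T/(2M)=1/8$. By Pinsker's inequality, the ball receives at most $T/2$ queries in expectation under its bump. The regret is thus at least $\Delta T/2=\sqrt{MT}/4$. As $M$ is arbitrary, S4 fails. ∎

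### B.6 THE DIMENSION-FREE BOUND

**Proof of Theorem 4.4.** The restriction of $f\in\mathcal F$ to a line lies in the unit ball of the one-dimensional RKHS. Lemma B.1 with $d=1$ therefore holds on every segment of $\mathcal X$, with $\Lambda$ depending only on $k_0$.

For a value of $\gamma$ chosen below, put $B=C_B\log^2(1/\gamma)$. Suppose $W(s,b')\ge\pi B$. Let $g\in\mathcal F-\mathcal F$ attain $\|g\|_{\mathcal X}>e^{-s}$ at $z$.

For $y\in\mathcal X$, apply Lemma B.3 on $[0,\pi]$, with $a=-\log|g(z)|$, to

$$u(\theta)=g\big(z+\tfrac12(1-\cos\theta)(y-z)\big).$$

Its conclusion fails at $\theta=0$, so $\{\theta\in[0,\pi]:|u(\theta)|\le e^{-b'}\}$ has measure below $\pi\gamma$. Hence $\{t\in[0,1]:|g(z+t(y-z))|\le e^{-b'}\}$ has measure at most $2\gamma$. Polar coordinates give the following statement.

(∗) *Let $S\subset\mathbb R^p$ be a convex body, and let $\Psi:S\to\mathcal X$ be affine with $z\in\Psi(S)$. Then $|g\circ\Psi|\le e^{-b'}$ on at most a fraction $2p\gamma$ of $S$.*

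*Part 1.* Let $\gamma=1/(4J^4)$. Given at most $J^2$ such functions $g$, take a simplex $S$ of dimension $J^2$, and map its vertices onto their points $z$. By (∗), their exceptional sets cover at most half of $S$. Thus $Z=\mathcal X$ resolves $e^{-s}$ to $e^{-b'}$.

The proof of Case 1 of Proposition 4.1 now applies with $Z=\mathcal X$. By (11), its accuracy is at most $\eta/2$ once $w\ge CB$.

*Part 2.* Let $V$ consist of the $h\in\mathcal F$ that are within $\varepsilon$ of some source on at least a fraction $v$ of $\mathcal X$. Put $n=\lfloor2J/v\rfloor+1$ and $\gamma=v/(2dn^2)$. Use (∗) with $S=\mathcal X$, and define $\rho_1,\rho_2$ as in Case 1.

Suppose $n$ members of $V$ are pairwise more than $\rho_1$ apart. Outside a set of volume fraction at most $n^2d\gamma=v/2$, their values are pairwise more than $2\varepsilon$ apart. At each such input, at most $J$ of them agree with a source. Integration gives $nv/2\le J$, a contradiction. So $V$ has a $\rho_1$-net with at most $2J/v$ members.

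By (∗) and the same union bound, there is an input at which all net pairs more than $\rho_2$ apart differ by more than $3\rho_1$. The last paragraph of the proof of Lemma B.5, together with (11), completes the argument. ∎

### B.7 NOISY EVALUATIONS AND GP SAMPLE PATHS

**Proof of Proposition 4.5.**

*Part 1.* Both lower bounds follow from Theorem 4.2. For the second, use $w(\eta,\eta/100)\asymp1/N(L_\eta)$.

For the upper bound with sources, use tolerance $\eta/100$ for trusted evaluations in the definition of $V$. In Cases 1 and 2(a) of Proposition 4.1, $V$ has a net on $Q$ of size at most $J$ and radius $\rho_1\le e^{-a^+-5}$. For each pair of net members, evaluate at a point of $Q$ where they differ most. Any two surviving functions then differ on $Q$ by at most

$$4\rho_1+\eta/50\le\max(e^{-a^+},\eta/2).$$

In Case 2(b), estimate (10) still applies, since $\eta/50\le e^{-a}/3$ before termination. The cost grows by a factor of at most $J^2$.

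Without sources, evaluate once in each cell of a partition with side at most $1/(20\Lambda(\log(2/\eta)+3))$. If two survivors were at distance $e^{-a}>\eta/2$, then (10) would bound that distance by $e^{-a-1/2}$. This is impossible, so $O(N(L_\eta)^d)$ evaluations suffice.

*Part 2.* For the upper bound, average $O(\sigma^2\eta^{-2}\log M)$ repetitions of each evaluation in Part 1.

For the lower bound with bounded $M$, test between $\pm C\eta f_0$, where $f_0\in\mathcal F$ is fixed and nonconstant. Each evaluation contributes relative entropy $O(\eta^2/\sigma^2)$, so order $\sigma^2/\eta^2$ evaluations are needed.

For large $M$, apply Lemma B.6 with $\varepsilon'=\min(\varepsilon,\eta/\sqrt M)$. Concavity gives $w(\eta,\varepsilon')\le w\log M$. We obtain $M'$ bumps with disjoint balls and common sources, where $cM/\log^dM\le M'\le M$. They satisfy $\sum_zh_z(x)^2\le17\eta^2$ on $\mathcal X$.

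After $m$ evaluations, the average relative entropy from $f=0$ to $f=h_z$ is at most $17m\eta^2/(2\sigma^2M')$. By Pinsker's inequality, the average success probability is at most

$$\frac1{M'}+\sqrt{\frac{17m\eta^2}{4\sigma^2M'}}.$$

Hence $m\ge c\sigma^2\eta^{-2}M'$. ∎

**Proof of Proposition 4.6.** For an integer $s\ge0$, split $f$ into its spectral parts below and above $\Omega=\Omega(2s)$.

By (7), the upper part has variance at most $Ce^{-4s}$. Its mean squared increments are at most $C|x-y|^{\tau'}$, where $\tau'=\min(\tau,1)$, because $\int|\xi|^{\tau'}\kappa<\infty$. Its covering numbers at radius $t$ in the canonical metric are therefore polynomial in $1/t$. The entropy integral of Dudley [1967] bounds its expected supremum norm on $\mathcal X$ by $Ce^{-2s}\sqrt{1+s}$.

Each partial derivative of order $i$ of the lower part has standard deviation at most $\Omega^i$. Let $n=\lceil edN(2s)\rceil$. As in Lemma B.1, the Taylor remainder from degree $n$ onward has expected supremum norm at most

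$$\sum_{i\ge n}\frac{(d\Omega)^i}{i!}\le\Big(\frac{ed\Omega}{n}\Big)^n\le e^{-2s}.$$

Let $E_s$ be the uniform distance on $\mathcal X$ from $f$ to the polynomials of degree at most $edN(2s)$. We have shown that $\mathbb E\sum_{s\ge0}e^sE_s\le C$. By Markov's inequality, with probability at least $1-p$, $E_s\le Ce^{-s}/p$ for all $s$.

Let $\mathcal F'$ be the class of functions that are within $e^{-s}/2$ of a polynomial of degree at most $A'N(2s)$, for every real $s$. By (6), $cpf\in\mathcal F'$ on this event, for suitable constants $c$ and $A'$.

Sections B.2 and B.3 use $\mathcal F$ only through Lemma B.1. They use $\Lambda$ only through its monotonicity and the bounds $1\le\Lambda(s)$ and $\Lambda(s+1)\le C\Lambda(s)$. They therefore apply to $\mathcal F'$ with $\Lambda(s)=A'N(2s)$ and accuracies $cp\eta$ and $cp\varepsilon$. Substituting $2s$ for $s$ in the integral gives the stated value of $w$. ∎
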